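\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{claim}[thm]{Claim}
\newtheorem{problem}{\bf Problem}
\numberwithin{equation}{section}

\newcommand{\alg}[1]{\mathbf{#1}}
\newcommand{\me}{\mathbf{m}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}

\title[Stability of Arrow type theorems over median algebras]{Logarithmic lower bounds for the stability of Arrow type theorems over median algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider mappings from a finite product of median algebras of rank at most $d$ to a product of $k$ metric stars that preserve medians up to an error $\delta$. We show that, for large $d$, their uniform distance to the median-homomorphisms is of order $\delta k\log d$ in the worst case, and of order $\delta k\log\log d$ for those that preserve one semilattice operation exactly. The lower bounds come from expanders and simple games. For $k=1$ they hold for real-valued mappings, and they show that real-valued lattice homomorphisms are not stable in the sense of Ulam.
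\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Median algebras provide a common setting for distributive lattices, trees and majority voting (see, e.g., \cite{BH,Bow,Vel}). They are the algebras $\alg A=\langle A,\me\rangle$ whose ternary operation is symmetric and satisfies
\[
\me(x,x,y)=x,\qquad \me(\me(x,w,y),w,z)=\me(x,w,\me(y,w,z)).
\]
In a distributive lattice one takes $\me(x,y,z)=(x\wedge y)\vee(y\wedge z)\vee(z\wedge x)$. The \emph{rank} of $\alg A$ is the supremum of those $d$ for which $\{0,1\}^d$ embeds in $\alg A$, and \emph{trees} are the median algebras of rank at most $1$.

A choice of $p\in A$ determines a semilattice operation $x\wedge_p y=\me(p,x,y)$, with order $\le_p$. We call $f\colon\alg A\to\alg B$ a \emph{semilattice-homomorphism at $p$} if it carries $\wedge_p$ to $\wedge_{f(p)}$, and an \emph{order-homomorphism at $p$} if it carries $\le_p$ to $\le_{f(p)}$. Extending work on products of chains \cite{CMT}, Couceiro, Foldes and Meletiou obtained the following results, the first of which is an analogue of Arrow's theorem \cite{Arrow}.

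\begin{thm}[\cite{CFM}]\label{thm:CFM}
\leavevmode
\begin{itemize}
\item[$(i)$] A median-homomorphism from a product $\alg A_1\times\cdots\times\alg A_n$ of median algebras to a tree depends on at most one argument.
\item[$(ii)$] A mapping from a tree to a median algebra that is a semilattice-homomorphism at some point is a median-homomorphism.
\end{itemize}
\end{thm}

They also observed that $(ii)$ fails for general domains, and that it fails for order-homomorphisms. Part $(i)$ was later extended to codomains without large cubes \cite{CM} and to congruence distributive varieties \cite{CGL}.

We ask how much of this survives when medians are only preserved approximately. If $\alg B$ carries a metric $\rho$, then the \emph{defect} of $f\colon\alg A\to\alg B$ and its distance to the median-homomorphisms are
\begin{gather*}
\delta(f)=\sup_{x,y,z}\rho\bigl(f(\me(x,y,z)),\me(f(x),f(y),f(z))\bigr),\\
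\Delta(f)=\inf_g\,\sup_x\rho(f(x),g(x)),
\end{gather*}
where $g$ ranges over the median-homomorphisms $\alg A\to\alg B$. In one real variable these are the monotone functions, and a theorem of F\"org-Rob, Nikodem and P\'ales can be phrased as follows.

\begin{thm}[\cite{FNP}]\label{thm:FNP}
If $I$ is a real interval and $f\colon I\to\R$, then $\Delta(f)\le\delta(f)/2$.
\end{thm}

Kubi\'s \cite{Kub} showed that the sandwich theorem behind this result already fails on $\{0,1\}^2$. Stability theorems for lattice homomorphisms were proved by Badora, Kochanek and Przebieracz \cite{BKP} and by Kania \cite{Kan}. They measure errors in order-theoretic terms, and metric balls in $\R$ do not satisfy their neighbourhood axioms \cite[Example~5.5]{Kan}. A different relaxation, in which a Boolean function preserves most medians exactly, is treated in \cite[Lemma~D.1]{CFMMS}. We know of no earlier lower bound on $\Delta(f)/\delta(f)$ for real-valued $f$ that grows with the rank.

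In this paper we give two such bounds and show that both have the right order. Given a set $\Lambda$ with $|\Lambda|\ge2$, the \emph{star} with legs $\Lambda$ consists of the points of $[0,\infty)^\Lambda$ with at most one nonzero coordinate. It has the coordinatewise median and the $\ell_1$-metric, so that $\R$ is the star with two legs. Products of stars carry the sum metric. Logarithms are to base $2$, and $[n]=\{1,\ldots,n\}$.

\begin{thm}\label{thm:main}
Let $d\ge3$ and $k\ge1$ be integers.
\begin{itemize}
\item[$(i)$] There is a mapping $f$ from a finite median algebra of rank at most $d$ to a product of $k$ stars that is an order-homomorphism at some point and satisfies
\[
\delta(f)\le1,\qquad \Delta(f)\ge\tfrac k3(\log d-4).
\]
\item[$(ii)$] There is a mapping $f$ from a finite median algebra of rank at most $d$ to a product of $k$ stars that is a semilattice-homomorphism at some point and satisfies
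\[
\delta(f)\le1,\qquad \Delta(f)\ge\tfrac k2\log\log d.
\]
\item[$(iii)$] Let $\alg A_1,\ldots,\alg A_n$ be median algebras of rank at most $d$, and let $\alg B_1,\ldots,\alg B_k$ be stars. Every $f\colon\alg A_1\times\cdots\times\alg A_n\to\alg B_1\times\cdots\times\alg B_k$ satisfies
\[
\Delta(f)\le2k\,(\lceil\log d\rceil+1)\,\delta(f).
\]
If $f$ is a semilattice-homomorphism at some point, then
\[
\Delta(f)\le2k\,(\lceil\log\log 2d\rceil+1)\,\delta(f).
\]
\end{itemize}
When $k=1$, the codomain in $(i)$ and $(ii)$ is $\R$.
\end{thm}

Thus Theorem~\ref{thm:FNP} has no extension to median algebras with a constant independent of the rank. The semilattice hypothesis, which forces $\Delta(f)=0$ on trees by Theorem~\ref{thm:CFM}$(ii)$, saves exactly one logarithm in higher rank. The number $n$ of arguments plays no role. For comparison, the stability constant of approximately convex functions is known to be logarithmic in the dimension \cite{Lac}.

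Section~\ref{sec:prelim} relates $\Delta(f)$ to intersections of convex hulls. The examples are constructed in Section~\ref{sec:lower}, and the matching upper bounds are proved in Section~\ref{sec:upper}. In Section~\ref{sec:final} we interpret the results in terms of aggregation, and we show that stars cannot be replaced by arbitrary metric trees.

\section{Preliminary results}\label{sec:prelim}

The \emph{interval} $[x,y]$ is the set of all $z$ with $\me(x,y,z)=z$. A set is \emph{convex} if it contains the interval between any two of its points. Intervals are convex, and so are preimages of convex sets under median-homomorphisms. The convex hull $\conv X$ is the union of the hulls of the finite subsets of $X$.

A \emph{halfspace} is a convex set with convex complement, and it is \emph{proper} if neither set is empty. It contains $\me(x,y,z)$ exactly when it contains at least two of $x,y,z$. Halfspaces $H,H'$ \emph{cross} if $H\cap H'$, $H\setminus H'$, $H'\setminus H$ and $A\setminus(H\cup H')$ are all nonempty. We use three standard facts (see \cite{Vel,Bow}; the third is \cite[Proposition~6.2]{Bow}).

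\begin{itemize}
\item[(M1)] If $C,D$ are disjoint convex sets, then some halfspace contains $C$ and misses $D$.
\item[(M2)] If $C,D$ are nonempty convex sets, then $\conv(C\cup D)=\bigcup_{x\in C,\,y\in D}[x,y]$.
\item[(M3)] The rank is the supremum of the sizes of the finite families of pairwise crossing proper halfspaces.
\end{itemize}

The next two lemmas are also known (for the second, compare \cite[Lemma~5.3]{SW}). We include their short proofs.

\begin{lemma}\label{lem:trace}
Every proper halfspace of a finite subalgebra $\alg W$ of $\prod_u\alg M_u$ has the form $\{x\in W\colon x_u\in H\}$ for some $u$ and some halfspace $H$ of $\alg M_u$. In particular, a finite subalgebra of a product of $N$ chains has rank at most $N$.
\end{lemma}

\begin{proof}
Choose $x$ inside and $y$ outside the given halfspace with $[x,y]$ minimal. Then $[x,y]=\{x,y\}$, since a third point could replace $x$ or $y$. Hence the only halfspace of $\alg W$ that contains $x$ but not $y$ is $\{z\colon\me(x,y,z)=x\}$. Now choose $u$ with $x_u\ne y_u$ and separate $x_u$ from $y_u$ by (M1). The last assertion follows from (M3), because halfspaces of a chain do not cross.
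\end{proof}

\begin{lemma}\label{lem:car}
Let $\alg A$ have rank at most $d$, where $d\ge2$. If $z\in\conv X$, then $z\in\conv P$ for some $P\subseteq X$ with $|P|\le d$.
\end{lemma}

\begin{proof}
Take a minimal finite $P\subseteq X$ with $z\in\conv P$. We may assume that $|P|\ge3$. For $a\in P$, (M1) gives a halfspace $H_a\supseteq P\setminus\{a\}$ that misses $z$, and hence misses $a$. These halfspaces cross pairwise, so $|P|\le d$.
\end{proof}

For $f\colon\alg A\to\R$, we have $\delta(f)\le\delta$ if and only if
\begin{equation}\label{eq:between}
\min\{f(x),f(y)\}-\delta\le f(z)\le\max\{f(x),f(y)\}+\delta\quad\text{whenever } z\in[x,y].
\end{equation}
Necessity follows from $z=\me(x,y,z)$. For sufficiency, suppose that $f(x)\le f(y)\le f(z)$ and use $\me(x,y,z)\in[x,y]\cap[y,z]$.

A \emph{Radon pair} is a pair $(P,Q)$ of nonempty finite sets whose convex hulls meet. Its \emph{gap} with respect to $f$ is $\min_Qf-\max_Pf$. We write $\gamma(f)$ for the supremum of the gaps of all Radon pairs, so that $\gamma(f)\ge0$. Gaps control $\Delta(f)$ from both sides.

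\begin{lemma}\label{lem:radon}
If a Radon pair $(P,Q)$ has gap at least $2c$ with respect to $f\colon\alg A\to\R$, then every median-homomorphism $g\colon\alg A\to\R$ satisfies $|f-g|\ge c$ at some point of $P\cup Q$.
\end{lemma}

\begin{proof}
For $z$ in both hulls we have $\min_Qg\le g(z)\le\max_Pg$. So there are $a\in P$ and $b\in Q$ with $g(b)\le g(a)$, and then $(f(b)-g(b))+(g(a)-f(a))\ge2c$.
\end{proof}

\begin{lemma}\label{lem:sandwich}
Let $f$ be a mapping from $\alg A$ to a star, with coordinates $f_\lambda\colon A\to[0,\infty)$. Then $\Delta(f)\le\sup_\lambda\gamma(f_\lambda)$.
\end{lemma}

\begin{proof}
Let $r>\sup_\lambda\gamma(f_\lambda)$. For each integer $i\ge1$, the sets $\{f_\lambda\le(i-1)r\}$ and $\{f_\lambda\ge ir\}$ have disjoint hulls. By (M1) there are halfspaces $H_{\lambda,i}$ with
\[
\{f_\lambda\ge ir\}\subseteq H_{\lambda,i}\subseteq\{f_\lambda>(i-1)r\}.
\]
They decrease as $i$ grows. Hence the function $g_\lambda(x)=r\,|\{i\colon x\in H_{\lambda,i}\}|$ has halfspaces as its superlevel sets, and so it preserves medians. Moreover, $|g_\lambda-f_\lambda|<r$, and $g_\lambda$ vanishes wherever $f_\lambda$ does. Thus $(g_\lambda)_\lambda$ is a median-homomorphism to the star, within distance $r$ of $f$.
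\end{proof}

\section{Expanders and simple games as median algebras}\label{sec:lower}

In this section we prove parts $(i)$ and $(ii)$ of Theorem~\ref{thm:main}. We first construct real-valued examples, and then combine copies of them so that the distances add up while the defects do not.

A \emph{seed} consists of a finite median algebra $\alg M$, a point $o\in M$, a mapping $h\colon M\to\R$ and a Radon pair $(P,Q)$ such that
\[
\delta(h)\le1,\qquad h(o)=0,\qquad o\notin P\cup Q,\qquad |P|,|Q|\ge2.
\]
Its rank is that of $\alg M$, and its gap is that of $(P,Q)$ with respect to $h$.

The first seed uses the concentration of Lipschitz functions on expanders, which goes back to Alon and Milman \cite{AM}. We need the following result of Marcus, Spielman and Srivastava \cite{MSS}, obtained by taking successive $2$-lifts of $K_{3,3}$. For every $s\ge1$, there is a connected cubic graph on $3\cdot2^s$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt2$.

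\begin{prop}\label{prop:expander}
For every $d\ge6$ there is a seed of rank at most $d$ and gap at least $\frac23(\log d-4)$ in which $h$ is an order-homomorphism at $o$.
\end{prop}

\begin{proof}
Put $s=\lfloor\log(d/3)\rfloor$ and $N=3\cdot2^s\le d$, and let $(V,E)$ be a graph as above on $N$ vertices. Set
\[
M=\bigl\{x\in\{-N,\ldots,N\}^V\colon |x_u-x_v|\le1\text{ for all }uv\in E\bigr\}.
\]
This is a sublattice of a product of $N$ chains, so its rank is at most $d$ by Lemma~\ref{lem:trace}. Let $o=(-N,\ldots,-N)$, write $\bar x=\frac1N\sum_vx_v$, and put $h(x)=(\bar x+N)/3$. Then $h(o)=0$, and $h$ is an order-homomorphism at $o$.

The second smallest Laplacian eigenvalue of the graph is at least $3-2\sqrt2>\frac16$. Hence, for $x\in M$,
\[
\frac16\sum_{v\in V}(x_v-\bar x)^2\le\sum_{uv\in E}(x_u-x_v)^2\le\frac{3N}2.
\]
By the Cauchy--Schwarz inequality, the average of $|x_v-\bar x|$ is at most $3$. Since $x_v-\bar x$ has average $0$, its positive part $(x_v-\bar x)^+$ has average at most $3/2$. If $z\in[x,y]$, then
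\[
z_v\le\max\{x_v,y_v\}\le\max\{\bar x,\bar y\}+(x_v-\bar x)^++(y_v-\bar y)^+.
\]
Averaging gives $\bar z\le\max\{\bar x,\bar y\}+3$. Changing signs gives $\bar z\ge\min\{\bar x,\bar y\}-3$. So $\delta(h)\le1$ by \eqref{eq:between}.

For $v\in V$, let $q^v\in M$ be the graph distance from $v$. Put $Q=\{q^v\colon v\in V\}$ and $P=\{-q^v\colon v\in V\}$. Neither set contains $o$. Convex subsets of a distributive lattice are closed under meets and joins, and $\bigwedge Q=0=\bigvee P$. Thus $(P,Q)$ is a Radon pair. Fewer than $3\cdot2^r$ vertices lie within distance $r$ of $v$, so
\begin{equation}\label{eq:far}
\overline{q^v}\ge\sum_{r=0}^{s-1}(1-2^{r-s})>s-1>\log d-4.
\end{equation}
The bound on the gap follows.
\end{proof}

The second seed measures a simple game by the size of its smallest winning coalition. Weights on semilattices also give counter-examples in a different stability problem, that of characters of weighted convolution algebras \cite{Choi}.

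\begin{prop}\label{prop:games}
For every $d\ge3$ there is a seed of rank at most $d$ and gap at least $\log\log d$ in which $h$ is a semilattice-homomorphism at $o$.
\end{prop}

\begin{proof}
Put $s=\lceil\log d\rceil\ge2$. Let $\alg M$ be the lattice of all upward closed families of subsets of $[s]$, and let $o$ be the family of all subsets. The numbers $|U\cap\{S,S\cup\{s\}\}|$, for $S\subseteq[s-1]$, embed $\alg M$ in a product of $2^{s-1}\le d$ chains. So its rank is at most $d$.

Let $w(U)$ be the least size of a member of $U$, with $w(\varnothing)=s$, and put $h(U)=\log\max\{1,w(U)\}$. The union of a member of $U$ and a member of $U'$ belongs to both families. Therefore
\[
w(U\cup U')=\min\{w(U),w(U')\},\qquad w(U\cap U')\le w(U)+w(U').
\]
Since $h(o)=0$ and $\wedge_o$ is union, the first relation shows that $h$ is a semilattice-homomorphism at $o$. If $Y\in[U,U']$, then $U\cap U'\subseteq Y\subseteq U\cup U'$, and so
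\[
\min\{h(U),h(U')\}\le h(Y)\le\max\{h(U),h(U')\}+1.
\]
Hence $\delta(h)\le1$. Finally, let $P$ consist of the families $U_j=\{S\colon j\in S\}$ for $j\in[s]$, and let $Q=\{\varnothing,\{[s]\}\}$. As $\bigcap_jU_j=\{[s]\}$, this is a Radon pair. We have $h=0$ on $P$ and $h=\log s$ on $Q$.
\end{proof}

Letting $s$ tend to infinity gives a single mapping that cannot be approximated at all.

\begin{cor}\label{cor:lattice}
There are a countable distributive lattice $L$ and $\varphi\colon L\to\R$ with
\[
\varphi(x\vee y)=\max\{\varphi(x),\varphi(y)\},\qquad |\varphi(x\wedge y)-\min\{\varphi(x),\varphi(y)\}|\le1
\]
for all $x,y\in L$, such that $\varphi-g$ is unbounded for every median-homomorphism $g\colon L\to\R$, and in particular for every lattice homomorphism.
\end{cor}

\begin{proof}
Let $U_j$ be the family of finite sets of positive integers that contain $j$. Let $L$ be generated by the $U_j$ under union and intersection, and put $\varphi(U)=-\log\min_{S\in U}|S|$. The two relations follow as above. The Radon pair $(\{U_1\cap\cdots\cap U_s\},\{U_1,\ldots,U_s\})$ has gap $\log s$ for every $s$, and Lemma~\ref{lem:radon} applies.
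\end{proof}

We now pass to $k$ stars. A direct power of a seed would multiply the defect by $k$. Instead, we attach a new copy of $\alg M$ at each point of $P\cup Q$, and repeat until there are $k$ generations.

\begin{prop}\label{prop:glue}
Suppose that there is a seed of rank at most $d$ and gap at least $2c$. For every $k\ge1$, there is a mapping $f$ from a finite median algebra of rank at most $d$ to a product of $k$ stars with $\delta(f)\le1$ and $\Delta(f)\ge kc$. For $k=1$ we have $f=h$. If $h$ is an order- or a semilattice-homomorphism at $o$, then $f$ has the same property at some point.
\end{prop}

\begin{proof}
Regard $Z=P\cup Q$ as an alphabet, and let $I$ be the set of words over $Z$ of length less than $k$, including the empty word. Write $u\preceq v$ if $u$ is a prefix of $v$. Let $W$ be the set of those $x\in M^I$ such that, for all $u,v\in I$ and $a\in Z$,
\begin{equation}\label{eq:W}
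ua\preceq v\ \text{ and }\ x_v\ne o\quad\Longrightarrow\quad x_u=a.
\end{equation}
If the median of three points of $W$ differs from $o$ at $v$, then so do two of the points, and both of these equal $a$ at $u$. Hence $\alg W$ is a subalgebra of $\alg M^I$. It has the following property.

\begin{itemize}
\item[$(*)$] For distinct $u,v\in I$, there are $a,b\in M$ such that every $x\in W$ has $x_u=a$ or $x_v=b$. If neither word is a prefix of the other, then we can take $a=b=o$.
\end{itemize}
For comparable words this is \eqref{eq:W}. For incomparable words, apply \eqref{eq:W} at their longest common prefix.

By $(*)$, halfspaces of $\alg W$ that come from different coordinates do not cross: the side of the first that excludes $x_u=a$ misses the side of the second that excludes $x_v=b$. So $\alg W$ has rank at most $d$, by Lemma~\ref{lem:trace} and (M3).

Define $f\colon W\to\R^I$ by $f_u(x)=h(x_u)$, where $\R^I$ has the $\ell_1$-metric. By $(*)$, for each $x$ at most one word $u$ of any given length has $f_u(x)\ne0$. Thus $f$ takes values in $\alg B_0\times\cdots\times\alg B_{k-1}$, where the star $\alg B_j$ is the union of the coordinate axes of $\R^{Z^j}$. The last assertion of the proposition holds coordinatewise at $(o,\ldots,o)$.

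Consider three points of $W$. By $(*)$, there is at most one coordinate at which they are pairwise distinct. At any other coordinate two of them agree, and $h$ preserves their median exactly. Hence $\delta(f)\le\delta(h)\le1$.

Now let $g\colon\alg W\to\R^I$ be a median-homomorphism. For a word $u$ of length at most $k$, let $W_u$ be the nonempty set of those $x\in W$ for which $x_t=a$ whenever $ta\preceq u$.

\begin{claim}\label{claim:add}
Some $y\in W_u$ satisfies $\sum_{v\in I,\ u\preceq v}|f_v(y)-g_v(y)|\ge(k-|u|)c$.
\end{claim}

\begin{proof}
We use downward induction on $|u|$. The case $|u|=k$ is trivial. Let $|u|<k$, and for each $a\in Z$ let $y^a\in W_{ua}$ be given by the induction hypothesis. By \eqref{eq:W}, we have $y^a_v=o$ unless $v\preceq u$ or $ua\preceq v$.

For $b\in M$, let $\iota(b)$ be the point of $W_u$ that equals $b$ at $u$ and equals $o$ at every word that is not a prefix of $u$. Then $\iota\colon\alg M\to\alg W$ is a median-homomorphism. Let $a,a'\in Z$ be distinct. The point $\iota(a)$ agrees with $y^{a'}$ at the words $v$ with $ua\preceq v$, and with $y^a$ at all other words. So $\iota(a)\in[y^a,y^{a'}]$.

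Since $|P|\ge2$, the hull of $P'=\{y^a\colon a\in P\}$ contains $\iota(P)$, and hence $\iota(\conv P)$. Likewise, the hull of $Q'=\{y^a\colon a\in Q\}$ contains $\iota(\conv Q)$. Thus $(P',Q')$ is a Radon pair. As $f_u(y^a)=h(a)$, its gap with respect to $f_u$ is at least $2c$. Lemma~\ref{lem:radon} gives $a\in Z$ with $|f_u(y^a)-g_u(y^a)|\ge c$, and we take $y=y^a$.
\end{proof}

Claim~\ref{claim:add} for the empty word shows that $\Delta(f)\ge kc$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}$(i)$ and $(ii)$]
Apply Proposition~\ref{prop:glue} to the seeds of Propositions~\ref{prop:expander} and~\ref{prop:games}. If $d<6$, then the bound in $(i)$ is negative and a constant mapping suffices.
\end{proof}

\section{Approximate median-homomorphisms over stars}\label{sec:upper}

We now show that these examples are optimal up to constant factors. We treat real-valued mappings first, and then reduce products to a single factor.

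Let $f\colon\alg A\to\R$ have finite defect $\delta$, and write $X_t=\{x\in A\colon f(x)\le t\}$. From (M2) and \eqref{eq:between} we obtain, by induction on $j$, that
\begin{equation}\label{eq:double}
\conv(C_1\cup\cdots\cup C_r)\subseteq X_{t+j\delta}\quad\text{if } C_1,\ldots,C_r\subseteq X_t\text{ are convex and } r\le2^j.
\end{equation}
The first bound is the familiar construction of hulls by iterated intervals, as in \cite{Bow}.

\begin{prop}\label{prop:log}
If $\alg A$ has rank at most $d$, where $d\ge2$, then $\gamma(f)\le2\lceil\log d\rceil\delta$.
\end{prop}

\begin{proof}
Let $(P,Q)$ be a Radon pair, and let $z$ lie in both hulls. Lemma~\ref{lem:car} and \eqref{eq:double}, applied to singletons, give $f(z)\le\max_Pf+\lceil\log d\rceil\delta$. The same argument for $-f$ gives $f(z)\ge\min_Qf-\lceil\log d\rceil\delta$.
\end{proof}

For semilattice-homomorphisms we first group the $d$ points into about $\log d$ convex sets. A similar counting argument gives lower bounds for streaming algorithms in \cite{Sto}.

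\begin{prop}\label{prop:loglog}
If $\alg A$ has rank at most $d$, where $d\ge2$, and $f$ is a semilattice-homomorphism at $p$, then $\gamma(f)\le2\lceil\log\log2d\rceil\delta$.
\end{prop}

\begin{proof}
Put $j=\lceil\log\log2d\rceil$ and $r=2^j$, so that $2^r\ge2d$.

\begin{claim}\label{claim:few}
If $t\ge f(p)$, then $A\setminus X_t$ is convex, and $X_t$ has at most $d$ maximal convex subsets.
\end{claim}

\begin{proof}
If $z\in X_t$ and $w\in[p,z]$, then $w=w\wedge_pz$, so $f(w)=\me(f(p),f(w),f(z))\le t$. Thus $[p,z]\subseteq X_t$ for all $z\in X_t$.

Let $x,y\notin X_t$ and $z\in[x,y]$, and put $w=x\wedge_py$. Then $f(w)=\min\{f(x),f(y)\}>t$. A halfspace that contains $p$ and $z$ contains $x$ or $y$, and therefore $w$. By (M1), $w\in[p,z]$. It follows that $z\notin X_t$, so $A\setminus X_t$ is convex.

Let $C$ be a maximal convex subset of $X_t$. By (M2) and the first paragraph, $\conv(C\cup\{p\})\subseteq X_t$, so $p\in C$. By (M1), $C$ lies in a halfspace contained in $X_t$, so $C$ is itself a halfspace. If $X_t=A$, then $C=A$. Otherwise, two distinct maximal convex subsets are incomparable, both contain $p$, and both miss $A\setminus X_t$. So they cross, and (M3) applies.
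\end{proof}

\begin{claim}\label{claim:hull}
If $t\ge f(p)$, then $\conv X_t\subseteq X_{t+2j\delta}$.
\end{claim}

\begin{proof}
By Lemma~\ref{lem:car}, it suffices to consider $\conv P$ for $P\subseteq X_t$ with $|P|\le d$. Let $R\subseteq P$ be nonempty. By \eqref{eq:double}, the hull of each of the $|R|^r$ tuples in $R^r$ lies in $X_{t+j\delta}$. By Zorn's lemma, it lies in a maximal convex subset of $X_{t+j\delta}$. There are at most $d$ of these by Claim~\ref{claim:few}, so one of them, say $C$, satisfies
\[
|C\cap R|^r\ge|R|^r/d>(|R|/2)^r.
\]
Thus $C$ covers more than half of $R$. Start with $R=P$, and repeat with the set of points not yet covered. Since $d/2^r<1$, this covers $P$ by at most $r$ convex subsets of $X_{t+j\delta}$. A second application of \eqref{eq:double} gives the claim.
\end{proof}

Now let $(P,Q)$ be a Radon pair with $s=\max_Pf<t=\min_Qf$, and let $z$ lie in both hulls. Suppose that $s\ge f(p)$. Claim~\ref{claim:few}, at all levels in $[s,t)$, gives $f(z)\ge t$. Claim~\ref{claim:hull} gives $f(z)\le s+2j\delta$. Hence $t-s\le2j\delta$. The case $t\le f(p)$ follows by considering $-f$. The remaining case $s<f(p)<t$ cannot occur, because the disjoint sets $\{f>f(p)\}$ and $\{f<f(p)\}$ are convex, by Claim~\ref{claim:few} for $f$ and for $-f$.
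\end{proof}

The rank of a product grows with the number of factors, so these bounds do not yet give Theorem~\ref{thm:main}$(iii)$. We need an approximate form of Theorem~\ref{thm:CFM}$(i)$, which we prove by the classical method of minimal decisive coalitions. By a \emph{metric tree} we mean an $\R$-tree with its usual median.

\begin{prop}\label{prop:arrow}
Let $\alg A_1,\ldots,\alg A_n$ be arbitrary median algebras, let $\alg B$ be a metric tree, and let $f\colon\alg A_1\times\cdots\times\alg A_n\to\alg B$ have finite defect $\delta$. Then there is $i\in[n]$ such that $\rho(f(x),f(y))\le2\delta$ whenever $x_i=y_i$.
\end{prop}

\begin{proof}
For $S\subseteq[n]$, let $x_Sy$ be the tuple that agrees with $x$ on $S$ and with $y$ elsewhere. Call $S$ \emph{decisive} if there are tuples $x,y$ and a halfspace $H$ of $\alg B$ such that $f(x_Sw)\in H$ and $f(y_Sw)\notin H$ for all $w$. The empty set is not decisive. Two disjoint sets cannot both be decisive, since their halfspaces would cross.

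Call $(x,y)$ \emph{distant} if $\ell=\rho(f(x),f(y))>2\delta$. We may assume that distant pairs exist. Given one, identify $[f(x),f(y)]$ with $[0,\ell]$, and let $\varphi$ be $f$ followed by the nearest-point projection onto this segment. The projection is a $1$-Lipschitz median-homomorphism. So $\varphi$ satisfies \eqref{eq:between}, with $\varphi(x)=0$ and $\varphi(y)=\ell$.

\begin{claim}\label{claim:dec}
For every distant pair $(x,y)$, a set $S$ is decisive if and only if $\varphi(x_Sy)\le\varphi(y_Sx)$.
\end{claim}

\begin{proof}
Put $u=x_Sy$ and $v=y_Sx$, and suppose that $\varphi(u)\le\varphi(v)$. Since $x,y\in[u,v]$, we have
\[
\varphi(u)\le\delta<\ell-\delta\le\varphi(v).
\]
For every $w$, we have $x\in[x_Sw,v]$ and $y\in[y_Sw,u]$. By \eqref{eq:between}, these force $\varphi(x_Sw)\le\delta$ and $\varphi(y_Sw)\ge\ell-\delta$. So $S$ is decisive, with $H$ the preimage of $[0,\ell/2]$ under the projection. If instead $\varphi(u)>\varphi(v)$, then the same argument shows that $[n]\setminus S$ is decisive, and hence $S$ is not.
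\end{proof}

In particular, $[n]$ is decisive. Choose a minimal decisive set $S$ and $i\in S$. If a distant pair had $x_i=y_i$, then removing $i$ from $S$ would change neither $x_Sy$ nor $y_Sx$. By Claim~\ref{claim:dec}, $S\setminus\{i\}$ would be decisive, a contradiction.
\end{proof}

\begin{rem}
The constant $2$ is optimal. Send the four points of $\{0,1\}^2$ to height $1$ on four different legs of a star. The defect is $1$, and any two of the images are at distance $2$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}$(iii)$]
We may assume that $\delta=\delta(f)$ is finite. Each of the $k$ components of $f$ inherits the hypotheses, and the errors of the components add. So we may assume that $k=1$.

Fix a tuple $p$, chosen in the second case so that $f$ is a semilattice-homomorphism at $p$. Take $i$ from Proposition~\ref{prop:arrow}, and define $e\colon A_i\to B_1$ by
\[
e(a)=f(p_1,\ldots,p_{i-1},a,p_{i+1},\ldots,p_n).
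\]
Then $\rho(f(x),e(x_i))\le2\delta$ for all $x$. By Lemma~\ref{lem:sandwich},
\[
\Delta(f)\le2\delta+\Delta(e)\le2\delta+\sup_\lambda\gamma(e_\lambda).
\]
Each coordinate $e_\lambda$ has defect at most $\delta$, and in the second case it is a semilattice-homomorphism at $p_i$. Propositions~\ref{prop:log} and~\ref{prop:loglog} now give the two bounds.
\end{proof}

\section{Concluding remarks}\label{sec:final}

Read as an impossibility theorem, Theorem~\ref{thm:CFM}$(i)$ says that a median-preserving procedure with values in a tree listens to one voter, and applies a median-homomorphism to that voter's opinion. Under perturbation these two conclusions behave differently. The first persists with an absolute constant, by Proposition~\ref{prop:arrow}. The second, for values in a star, costs a factor of order $\log d$ in the worst case.

Even the first conclusion needs the whole product as its domain. In Proposition~\ref{prop:expander}, think of $N$ voters on a network in which the opinions of neighbours differ by at most $1$. On these profiles the arithmetic mean preserves medians up to an error of $3$. Yet for every voter $v$, the profiles $q^v$ and $-q^v$ agree at $v$, and by \eqref{eq:far} their means differ by more than $2\log N-8$.

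We have not determined the leading constants: as $d$ grows, the upper and lower bounds in Theorem~\ref{thm:main} differ by factors tending to $6$ and $4$. Moreover, for $k\ge2$ our examples use stars with many legs, which leaves the following question open.

\begin{problem}
Determine, up to a constant factor, the supremum of $\Delta(f)$ over the mappings $f$ of defect at most $1$ from median algebras of rank at most $d$ to $\R^k$ with the $\ell_1$-metric.
\end{problem}

Finally, one may ask whether Theorem~\ref{thm:main}$(iii)$ extends from stars to other trees. Let $\alg B$ be a metric tree with more than one point in which every segment extends to an isometric copy of $\R$. If $\alg B$ is not a star, then it has two branch points $a\ne b$. Choose rays $R_1,R_2$ from $a$ and $R_3,R_4$ from $b$ that meet each other and $[a,b]$ only at their initial points.

Let $\alg A$ be the star with four legs, which has rank $1$. Let $f$ send its centre to $a$, and the point at height $t>0$ on the $i$-th leg to the point at height $t$ on $R_i$. If two points of a triple lie on the same open leg, then $f$ preserves the median of the triple. Otherwise that median is the centre, and the median of the images lies in $[a,b]$. Hence $\delta(f)\le\rho(a,b)$.

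Suppose that a median-homomorphism $g$ is within distance $r$ of $f$, and take $x_i$ at height greater than $r$ on the $i$-th leg. Then
\[
\me(g(x_1),g(x_2),g(x_3))=a,\qquad \me(g(x_1),g(x_3),g(x_4))=b.
\]
Both sides must be the value of $g$ at the centre, which is impossible. So $\Delta(f)=\infty$. Together with Theorem~\ref{thm:main}$(iii)$, this gives the following characterization.

\begin{cor}
Let $\alg B$ be a metric tree with more than one point in which every segment extends to an isometric copy of $\R$. Then $\alg B$ is a star if and only if every mapping of finite defect from a finite product of median algebras of finite rank to $\alg B$ is at finite distance from a median-homomorphism.
\end{cor}

\end{document}
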